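# Probabilities Win Rounds, Resistances Win Generations: Draft Trees Within a Factor Two of Pass-Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-based speculative decoders fill a budget of $K$ nodes with the candidates most likely to be accepted. This is optimal for one round, but a generation costs its total number of verification passes. We compare allocators with the policy that minimizes this total. Even with exact probabilities, best-first allocation has worst-case ratio $(1+o(1))\ln K/\ln\ln K$. The upper bound is new and closes a gap left by Alstrup et al. (2002) for greedy tree layout. A small change removes the unbounded loss: expand nodes in order of *resistance*, the sum of reciprocal acceptance probabilities along the root path. Without lookahead, stationarity, or independence, this rule uses at most
$$2\,\mathrm{OPT}+\sqrt{\Delta\cdot \mathrm{OPT}}+\Delta/2$$
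passes in expectation, where $\Delta$ is the total excess log-loss of its scores. No deterministic allocator improves the factor two, even one that sees the exact probability of every continuation. At $x=\Delta/\mathrm{OPT}$ the ratio is at most $(1+o(1))\,x/\ln x$, and no allocator, randomized or not, improves this rate or its constant. The guarantee extends to scores learned online, and to verification time under any convex latency curve against policies that adapt their tree size.

## 1 Introduction

A speculative decoder guesses future tokens and has the target model check them in one forward pass (Leviathan et al., 2023; Chen et al., 2023). When the guesses form a tree (Miao et al., 2024), the decoder must choose $K$ of its candidates. The usual choice is best-first: multiply edge scores along each path and keep the $K$ largest products (Li et al., 2024; Svirschevski et al., 2024; Wang et al., 2025).

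Anonymous (2026) asked which properties of the scores this choice requires. They showed that correct sibling rankings do not suffice, bounded the loss in one round by errors in edge probabilities, and fitted an acceptance model by maximum likelihood. Their experiments measure tokens per pass over whole generations. They note that their oracle does not minimize passes, that their bound gives no statistical guarantee for the fitted model, and that latency-optimal budgets are outside their scope. These remarks lead to one question: *which allocator, with which scores, finishes a generation nearly as fast as any policy could?*

**Rounds are not generations.** A pass also decides where the next pass starts. Suppose a long copy run has small probability $\beta$, slightly above that of every alternative. Best-first spends the whole budget on it, although a single further pass would collect the run if it occurred. We determine the worst-case cost of this behavior, including its leading constant (Theorem 1). Transforming the edge probabilities, with or without a depth discount, leaves the cost unbounded (Proposition 1).

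**Resistances allocate.** Give a node the priority $\sum_w 1/P(w)$, summed over its root path, and expand the smallest first. This is the slenderness cost that Orseau et al. (2024) introduced for tree search. Among nodes of priority at most $K$, the copy run above has at most $\beta K$. We prove that any allocator which includes all such nodes needs at most twice the optimal expected number of passes. The optimum may know the entire law of the output and plan all rounds jointly.

**Log-loss measures the scores.** Against a given competitor, the scores need only avoid underestimating one event: that the competitor's tree reaches further (Theorem 2). Underestimating it costs log-loss. This converts excess log-loss into a bound on passes with no dependence on $K$, depth, or vocabulary (Theorem 3).

**Contributions.**

- **Diagnosis.** The sharp worst-case ratio of best-first allocation, and of greedy tree layout (Section 2).
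- **Guarantee.** A factor of two for an allocator as cheap as best-first, with an explicit dependence on log-loss and consequences for latency and learning (Section 3).
- **Optimality.** Matching lower bounds for the deterministic factor two and for the growth in log-loss (Section 4).

All proofs are in Appendix A.

## 2 What a generation needs from its draft trees

### 2.1 Setup

**Instances.** The output $Y$ is a random word, of length $L$, in a finite prefix-free set $\mathcal Y$ of nonempty words. The evidence available once $t$ tokens are verified is a $\sigma$-field $\mathcal F_t$. It increases with $t$ and determines the verified tokens $Y_{1:t}$. It may also contain the prompt, a datastore, the target's hidden states on the verified prefix, and independent coins.

Nodes are words, and $u\prec v$ means that $u$ is a proper prefix of $v$. At root $Y_{1:t}$, the proposer offers an $\mathcal F_t$-measurable *candidate tree* $\mathcal C_t$. Its nodes properly extend the root, and it is ancestor-closed: each parent is a candidate or the root. Candidates are proper prefixes of words in $\mathcal Y$, since drafting the final token saves nothing. We assume that candidates *persist*:
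$$s\le t,\quad u\in\mathcal C_s,\quad Y_{1:t}\prec u\quad\Longrightarrow\quad u\in\mathcal C_t .$$
This holds, for example, for all continuations, for all continuations up to a depth cap, and for a fixed trie. An *instance* is a triple $(Y,\mathcal F,\mathcal C)$.

**Policies.** At each root it visits, a *policy* $\pi$ drafts an $\mathcal F_t$-measurable, ancestor-closed set $\mathcal T\subseteq\mathcal C_t$. The pass moves to its *stop*, the shortest prefix of $Y$ that is longer than the root and is not in $\mathcal T$. This describes greedy verification, and also verification that samples the target's token and looks it up in the tree.

Let $N_\pi$ be the number of passes needed to reach $Y$, and $W_\pi$ the total number of nodes drafted. Define
$$\mathrm{OPT}_K=\inf\{\mathbb E N_\pi:\ \pi\text{ drafts at most }K\text{ nodes per pass}\}.$$
The *ratio* of a policy is $\mathbb EN_\pi/\mathrm{OPT}_K$. It is also the factor lost in tokens per pass, $\mathbb EL/\mathbb EN_\pi$.

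**Scores.** Write $P(u)=\Pr[u\prec Y\mid\mathcal F_t]$. A *score* gives each edge of $\mathcal C_t$ an $\mathcal F_t$-measurable number in $[0,1]$, with sum at most one over each set of siblings. The remainder stands for tokens that are not candidates. Let $Q(u)$ be the product of the scores on the root path of $u$, with $P=Q=1$ at the root. Scores at different roots need not be consistent. A score is *exact* if $Q=P$.

The *boundary* $\partial\mathcal T$ is the set of undrafted candidates whose parent is drafted or is the root. The *outcome* of a pass is its stop, if the stop lies in $\partial\mathcal T$. Otherwise the outcome is $(w,\bot)$, where $w$ is the parent of the stop. Put $Q(w,\bot)=Q(w)-\sum_c Q(c)$, summing over candidate children of $w$, and define $P(w,\bot)$ likewise. Then $P$ and $Q$ are distributions on outcomes, and $P$ is the true conditional one. If pass $i$ has outcome $O_i$, the *excess log-loss* along the policy is
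$$\Delta=\mathbb E\sum_{i\le N}\ln\frac{P_i(O_i)}{Q_i(O_i)}=\mathbb E\sum_{i\le N}\mathrm{KL}(P_i\,\|\,Q_i).\tag{1}$$
This is the ordinary next-token log-loss on the emitted tokens, with non-candidates merged into one class, minus that of the true probabilities.

**Comparing two policies.** Run a policy $\sigma$ and a competitor $\pi$ on the same realization. Let $\sigma$ draft $\mathcal S_i$ at length $t_i$ for $i\le N$, and let $\pi$ draft $\mathcal T_j$ at length $s_j$ for $j\le N_\pi$. Put $t_{N+1}=s_{N_\pi+1}=L$. Define $j(i)$ by $s_{j(i)}\le t_i<s_{j(i)+1}$, and set
$$\mathcal U_i=\{u\in\mathcal T_{j(i)}:Y_{1:t_i}\prec u\},\qquad \mathcal A_i=\mathcal U_i\cap\partial\mathcal S_i .$$
Thus $\mathcal U_i$ is what remains of the competitor's current tree. Pass $i$ is *outrun*, written $Z_i=1$, if its stop lies in $\mathcal U_i$; otherwise $Z_i=0$. The true and predicted probabilities of this event are
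$$p_i=\sum_{v\in\mathcal A_i}P_i(v),\qquad f_i=\sum_{v\in\mathcal A_i}Q_i(v).$$

### 2.2 Best-first allocation loses a factor $\ln K/\ln\ln K$

Best-first drafts an ancestor-closed set of $K$ candidates with the largest $Q$, or all candidates if there are fewer. Ties may be broken arbitrarily.

**Theorem 1** (Sharp ratio of best-first)**.** *On every instance, the ratio $r$ of best-first allocation with exact scores satisfies*
$$r^{\,r}\le K+1 .$$
*Its worst-case ratio is $(1+o(1))\ln K/\ln\ln K$.*

The lower bound uses the construction of Alstrup et al. (2002). The upper bound is an entropy argument. If best-first is likely to be outrun, then each individual way of being outrun is unlikely. The pass therefore reveals much about which part of the competitor's tree the output follows, and that tree holds only $\ln(K+1)$ nats.

Alstrup et al. study partitions of a known tree into memory blocks, minimizing the expected number of blocks on a random root-to-leaf path. Their Weight-Greedy heuristic fills the root block with the most probable nodes and recurses. For block size $D$, they place its ratio between $\Omega(\log D/\log\log D)$ and $O(\log D)$. We know of no later improvement.

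**Corollary 1** (Tree layout)**.** *The worst-case approximation ratio of Weight-Greedy is $(1+o(1))\ln D/\ln\ln D$.*

### 2.3 No map of edge probabilities repairs it

Power maps of the edge scores do not change best-first trees (Anonymous, 2026). Other maps do, and a depth discount such as $g(p)=\gamma p$ discourages long runs. The loss nevertheless stays unbounded.

**Proposition 1** (Products of edge maps)**.** *There is a constant $c>0$ such that, for all large $K$ and every $g:(0,1]\to(0,1]$ with $g(p)<1$ for $p<1$, best-first allocation by products of $g(p_e)$ has ratio at least $c\sqrt{\ln K/\ln\ln K}$ on some instance. Here $p_e$ is the true conditional probability of edge $e$, and $g$ may depend on $K$.*

## 3 Allocating by resistance

### 3.1 The rule

The *resistance* of a candidate is
$$R(u)=\sum_{\text{root}\,\prec\, w\,\preceq\, u}\frac1{Q(w)},\qquad 1/0=\infty .\tag{2}$$
*Resistance-first* allocation drafts the $K$ candidates of least resistance, breaking ties toward shallower nodes. It runs the same priority-queue loop as best-first. When $u$ is drafted, each child $v$ enters the queue with key $R(u)+1/Q(v)$. Only children of the root and of drafted nodes are ever scored.

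**Lemma 1** (Counting by resistance)**.** *Let $B>0$.*

*(a) At most $B$ candidates have $R\le B$.*

*(b) Let $\mathcal A$ be a set of candidates with $R>B$, none a prefix of another. Let $\overline{\mathcal A}$ be the set of candidates that are prefixes of members of $\mathcal A$, including the members. Then $\sum_{v\in\mathcal A}Q(v)\le|\overline{\mathcal A}|/B$.*

Part (a) is the self-counting property of Orseau et al. (2024), and (b) is the same double count read in the other direction.

A policy *covers radius $B$* if each of its trees contains every candidate with $R\le B$. By (a), resistance-first with budget $\lfloor B\rfloor$ does so. The results below need only this property, so leftover budget may be spent by best-first or any other rule.

### 3.2 Only one event must be calibrated

**Theorem 2** (Comparison on every trace)**.** *Let $\sigma$ cover radius $B$, and let $\pi$ be any policy, with trees of any sizes. On every realization,*
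$$\sum_{i\le N}(1-Z_i)\le N_\pi,\qquad \sum_{i\le N}f_i\le \frac{W_\pi}{B}.$$
*Consequently,*
$$N\le N_\pi+\frac{W_\pi}B+\sum_{i\le N}(Z_i-f_i).\tag{3}$$

To outrun a pass with predicted probability $f$, the competitor must spend $fB$ nodes, and it cannot use those nodes against another pass. The last term of (3) is observed minus predicted frequency for a single event. It can be computed from a replay, and it has mean zero when scores are exact.

### 3.3 Excess log-loss controls the number of passes

**Theorem 3** (Main theorem)**.** *Fix any instance and any score. Let a policy cover radius $B$, use $N$ passes, and have finite excess log-loss $\Delta$.*

*(a) For every policy $\pi$, with $M=\mathbb EN_\pi$ and $V=\mathbb EW_\pi/B$,*
$$\mathbb EN\le M+V+\sqrt{2V\Delta}+2\Delta .$$

*(b) If $B=K$, then $r=\mathbb EN/\mathrm{OPT}_K$ satisfies $r\le 2$ or*
$$(r-2)\ln(r-1)\le\frac{\Delta}{\mathrm{OPT}_K}.\tag{4}$$
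*In particular, $\mathbb EN\le2\,\mathrm{OPT}_K+\sqrt{\Delta\,\mathrm{OPT}_K}+\Delta/2$.*

With exact scores, resistance-first therefore attains at least half the optimal number of tokens per pass. By (a), with budget $CK$ it needs at most $(1+1/C)\,\mathrm{OPT}_K$ passes. For poor scores, (4) gives $r\le(1+o(1))\,x/\ln x$ as $x=\Delta/\mathrm{OPT}_K\to\infty$.

### 3.4 Latency and learned scores

Part (a) allows the competitor to change its tree size from round to round. One fixed size competes with all such policies.

**Corollary 2** (Latency)**.** *Let a pass with $k$ drafted nodes take time $c(k)$, where $c:[0,\infty)\to(0,\infty)$ is convex, nondecreasing, and unbounded. Let $B$ minimize $c(k)/\sqrt k$, and let $T^\star$ be the infimum of expected total time over all policies. Resistance-first with budget $\lfloor B\rfloor$ takes expected time at most*
$$2T^\star+2\sqrt{T^\star c(B)\Delta}+2c(B)\Delta .$$

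The budget depends on the latency curve and not on the workload.

For learning, call a score *$\varepsilon$-accurate* if the following holds at every root. At the root itself and at each candidate with $P>0$, the KL divergence from the true distribution on candidate children and $\bot$ to the scored one is at most $\varepsilon$.

**Corollary 3** (Learning while decoding)**.** *Let $\Theta$ be a finite family of scores, one of which is $\varepsilon$-accurate. Run resistance-first with $Q=\sum_\theta w_\theta Q^\theta$, where $w_\theta$ is proportional to the likelihood that $\theta$ gave to the earlier outcomes. Then Theorem 3 and Corollary 2 hold with*
$$\Delta\le\varepsilon\,\mathbb EL+\ln|\Theta| .$$

For a model with $d$ parameters of $b$ bits each, the learning term is $db\ln2$. An instance may be a concatenation of requests, in which case this term is paid once for the whole stream.

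## 4 The guarantees are tight

An *allocator* is an algorithm that drafts at most $K$ nodes per pass. It sees the verified tokens and the entire scored candidate tree at each of its roots. It has unlimited memory and computation, but no other description of the instance.

### 4.1 Exact probabilities do not beat the factor two

**Theorem 4** (Optimality of two)**.** *Every deterministic allocator has ratio at least $2-O(K^{-1/3})$ on some instance with exact scores. Every randomized allocator has ratio at least $3/2-O(K^{-1/3})$ on some instance with exact scores.*

The current probabilities describe what the output may be. They do not say how far the decoder must advance before new evidence arrives, and the optimal policy knows this.

Now suppose a deterministic allocator sees a node's children only after drafting the node, as both best-first and resistance-first do. Then the lower bound $2-o(1)$ holds even when the tokens are the only evidence (see the remark after the proof).

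### 4.2 The dependence on log-loss is optimal

**Theorem 5** (Optimality of $x/\ln x$)**.** *For every $K\ge x$ and every allocator, possibly randomized, there are an instance and a score with $\mathrm{OPT}_K=1$, $\Delta\le x$, and*
$$\mathbb EN\ge(1-o(1))\,\frac{x}{\ln x}.$$
*The $o(1)$ term tends to zero as $x\to\infty$, uniformly in $K$ and the allocator.*

Resistance-first attains this rate without knowing $x$.

## 5 Related work

**Tree construction.** EAGLE-2, SpecExec, and OPT-Tree choose nodes by path probability (Li et al., 2024; Svirschevski et al., 2024; Wang et al., 2025). Anonymous (2026) and Lee & Eo (2026) bound the one-round loss from inaccurate scores. Han et al. (2026) optimize progress per unit time at each decoding state. Zhao & Cai (2026) train parallel drafters to minimize the expected number of rounds. We share that objective and bound the distance to its optimum over all tree policies.

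**Rates and parsing.** Best-first is the analogue of Tunstall's parsing algorithm, whose asymptotics for sources with memory were studied by Savari & Gallager (1997). Pankratov & Alistarh (2025) obtain logarithmic acceptance rates in an independent model. Pan (2026) proves the rate $\log K$ over cross-entropy for dependent text and consecutive rounds. That result assumes a fixed floor on token probabilities, which excludes deterministic runs. Our upper bounds hold at every budget and allow such runs.

**Layout and search.** Gil & Itai (1999) compute optimal layouts by dynamic programming, and Alstrup et al. (2002) give faster additive approximations. These algorithms read the whole tree, which here is the set of all possible outputs, and they do not model arriving evidence or inaccurate probabilities. Orseau et al. (2024) use the priority (2) to bound node visits in sequential search. Our contribution is the comparison with the pass-optimal policy, its dependence on log-loss, and the matching lower bounds.

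The charging in Theorem 2 is in the spirit of the balancing argument for TCP acknowledgment (Dooly et al., 2001). The uniform thresholds in the randomized part of Theorem 4 follow the fair randomization of Bell & Cover (1980). The mixture bound in Corollary 3 is standard (Cesa-Bianchi & Lugosi, 2006).

## 6 Conclusion

Exact probabilities make best-first optimal in each round, yet it can lose a factor $\ln K/\ln\ln K$ over a generation. Ordering the same candidates by resistance reduces the worst case to two, the best possible for a deterministic allocator. Under this ordering, the excess log-loss of the scores bounds the further loss at an optimal rate.

**Limitations.** The results are worst-case bounds, and we report no experiments. At $K=31$, Theorem 1 already bounds the ratio of best-first by $3.1$, so the separation does not predict a gain at small budgets. Candidates must persist, which a retriever with changing fan-out limits may violate. Evidence may not depend on rejected drafts, and we do not compare with rejection-sampling verifiers. The optimal randomized ratio with exact scores lies between $3/2$ and $2$, and we have not determined it.

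## A Proofs

**Conventions.** Sums over $i$ range over $i\le N$, and $n=\mathbb EN$. The map $X\mapsto n^{-1}\mathbb E\sum_iX_i$ is an average, so Jensen's inequality applies to it. We use three facts about the comparison in Section 2.1.

1. The lengths $t_i$ and $s_j$ are bounded stopping times. The event $\{i\le N\}$ and the sets $\mathcal S_i,\mathcal U_i$ are $\mathcal F_{t_i}$-measurable.
2. By persistence, $\mathcal U_i$ is an ancestor-closed subset of $\mathcal C_{t_i}$. Hence $Z_i=1$ exactly when $O_i\in\mathcal A_i$, and $p_i=\mathbb E[Z_i\mid\mathcal F_{t_i}]$.
3. We have $Z_i=1$ exactly when $t_{i+1}<s_{j(i)+1}$, that is, when pass $i+1$ exists and $j(i+1)=j(i)$. So $G=\sum_i(1-Z_i)$ is the number of distinct values of $j(i)$, and $G\le N_\pi$.

In all constructions, every proper prefix of a word in $\mathcal Y$ that properly extends the root is a candidate. The evidence is the verified prefix unless stated otherwise.

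**Theorem 1.** *Upper bound.* Let $\sigma$ be best-first and let $\pi$ have budget $K$. Put $e_i=1-p_i$. We claim that
$$P_i(v)\le e_i\qquad\text{for all }v\in\mathcal A_i.\tag{5}$$
If $v\in\mathcal A_i$, some candidate is undrafted, so $|\mathcal S_i|=K\ge|\mathcal U_i|$. Since $v\in\mathcal U_i\setminus\mathcal S_i$, there is a node $u\in\mathcal S_i\setminus\mathcal U_i$. Best-first gives $P_i(u)\ge P_i(v)$. If $u\prec Y$, the stop extends $u$ and so lies outside the ancestor-closed set $\mathcal U_i$. Thus $e_i\ge P_i(u)$, which proves (5).

The numbers $e_i$ and $P_i(v)$, for $v\in\mathcal A_i$, form a distribution. By (5), $e_i$ is its largest entry. Hence $e_i>0$, and the entropy $H_i$ of this distribution is at least $\ln(1/e_i)$.

Let $m_i=1+|\mathcal U_i|$. For $v\in\mathcal A_i$, let $m(v)=|\{u\in\mathcal U_i:v\preceq u\}|$. These subtrees are disjoint, so $1+\sum_v m(v)\le m_i$. Concavity of the logarithm, omitting terms of probability zero, gives
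$$e_i\ln\frac1{e_i}+\sum_{v\in\mathcal A_i}P_i(v)\ln\frac{m(v)}{P_i(v)}\le\ln m_i .$$
If pass $i$ stops at $v\in\mathcal A_i$, then $m_{i+1}=m(v)$. The inequality therefore reads
$$H_i\le\ln m_i-\mathbb E[Z_i\ln m_{i+1}\mid\mathcal F_{t_i}],$$
where $m_{N+1}=1$. By fact 3, the sum $\sum_i(\ln m_i-Z_i\ln m_{i+1})$ telescopes within each group of passes that share $j(i)$. Each of the $G$ groups leaves one term, which is at most $\ln(K+1)$. Since $\mathbb E\sum_ie_i=\mathbb EG$, Jensen's inequality yields
$$\mathbb EG\cdot\ln(K+1)\ \ge\ \mathbb E\sum_i\ln\frac1{e_i}\ \ge\ n\ln\frac n{\mathbb EG}.$$
Let $\rho_K\ge1$ solve $\rho\ln\rho=\ln(K+1)$. Then $n\le\rho_K\,\mathbb EG\le\rho_K\,\mathbb EN_\pi$. Taking the infimum over $\pi$ gives $1\le r\le\rho_K=(1+o(1))\ln K/\ln\ln K$.

*Lower bound (Alstrup et al., 2002).* The *decoy instance* has parameters $m,d,\beta$ with $m^d\le K$. Its core is a complete $(m-1)$-ary tree of depth $d$, which has at most $m^d$ non-root nodes. At a core node of depth less than $d$, the output enters a *decoy* with probability $\beta$, and otherwise moves to a uniform core child. A decoy is a deterministic chain of $K$ candidates. Each decoy and each core node of depth $d$ is followed by a final token.

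Drafting the core, and then the rest of a decoy if one is entered, shows that $\mathrm{OPT}_K\le1+d\beta$.

Take $\beta=2/(m+1)$. At a core root of depth less than $d$, the $K$ nodes of its own decoy have probability $\beta$. Every other candidate has probability at most $\beta/2$. Best-first therefore emits one token per pass on outputs with no decoy, so $n\ge d(1-d\beta)$. With $m=\lceil\ln K\rceil$ and $d=\lfloor\ln K/\ln m\rfloor$ we have $d\beta\to0$, and the ratio is at least $(1-o(1))\ln K/\ln\ln K$. □

**Corollary 1.** Append a final token to every leaf of the given tree and set $K=D-1$. A layout with connected blocks defines a policy: at the top node of a block, draft the rest of that block. Its passes equal the blocks visited, and Weight-Greedy defines best-first. Some optimal layout has connected blocks (Gil & Itai, 1999; Alstrup et al., 2002, Lemma 1), so its cost is at least $\mathrm{OPT}_K$. The upper bound now follows from Theorem 1. In the decoy instance the competitor is itself a layout, which gives the lower bound. □

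**Proposition 1.** Let $k$ be the largest integer with $(2k^2)^{k^2}\le K$. Then $k=\Theta(\sqrt{\ln K/\ln\ln K})$, and for large $K$ we have $k\ge2$ and $K\ge4k$. Put
$$m=2k^2,\qquad a=-\ln g(1/m)>0,\qquad \delta=-\ln g(1)\ge0 .$$
Give an edge of probability $p$ the cost $-\ln g(p)$, and give a node the total cost of its root path. A node is not drafted if $K$ candidates are strictly cheaper.

*Case $\delta K\le2ka$.* Use the decoy instance with $d=k^2$ and $\beta=1/m$. Every edge leaving a core node of depth less than $d$ has probability $1/m$. At such a root, each of the $K$ nodes of its decoy costs at most $a+\delta K\le(2k+1)a$. So no core node $2k+2$ levels below the root is drafted.

With probability at least $1-d/m=1/2$ the output has no decoy, and then every pass emits at most $2k+2$ tokens. Thus $n\ge k^2/(4k+4)$, while $\mathrm{OPT}_K\le3/2$.

*Case $\delta K>2ka$.* Let $\ell=\lfloor K/k\rfloor$. Take a path of $k\ell$ candidates, called the spine, with forks at depths $0,\ell,\dots,(k-1)\ell$. Each fork has $2k$ side children of probability $1/m$ each, and the spine continues with probability $1-1/k$. Each side child starts a deterministic chain of $\lceil K/(2k)\rceil$ candidates. The spine and the chains are followed by final tokens. Drafting the spine and then at most one chain gives $\mathrm{OPT}_K\le2$.

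A fork has at least $K$ side nodes. Measured from the fork, each costs at most $a+\delta K/(2k)<\delta K/k$. The spine node $2\ell$ levels below the fork, if it exists, costs at least $(2\ell-2)\delta\ge\delta K/k$. So it is not drafted from any root at or above that fork.

Every spine root has a fork fewer than $\ell$ levels ahead, possibly itself, or is fewer than $\ell$ levels from the end of the spine. Hence a pass along the spine emits at most $3\ell$ tokens. The output follows the whole spine with probability $(1-1/k)^k\ge1/4$, so $n\ge k/12$.

In both cases the ratio is $\Omega(k)$. □

**Lemma 1.** (a) The set $\mathcal S=\{u:R(u)\le B\}$ is ancestor-closed, and $Q>0$ on it. For $u\in\mathcal S$, let $\lambda(u)\ge0$ be $Q(u)$ minus the sum of $Q$ over the children of $u$ in $\mathcal S$. Telescoping gives $Q(w)=\sum_{u\in\mathcal S,\,u\succeq w}\lambda(u)$ for $w\in\mathcal S$, and $\sum_{u\in\mathcal S}\lambda(u)\le1$. Therefore
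$$|\mathcal S|=\sum_{w\in\mathcal S}\ \sum_{u\in\mathcal S,\,u\succeq w}\frac{\lambda(u)}{Q(w)}=\sum_{u\in\mathcal S}\lambda(u)R(u)\le B .$$

(b) Discard the members of $\mathcal A$ with $Q=0$. Sibling scores sum to at most one and no member is a prefix of another, so $\sum_{v\in\mathcal A,\,v\succeq w}Q(v)\le Q(w)$ for every $w$. Hence
$$B\sum_{v\in\mathcal A}Q(v)\le\sum_{v\in\mathcal A}Q(v)R(v)=\sum_{w\in\overline{\mathcal A}}\frac1{Q(w)}\sum_{v\in\mathcal A,\,v\succeq w}Q(v)\le|\overline{\mathcal A}| .\qquad\square$$

**Theorem 2.** The first inequality is fact 3.

For the second, the nodes of $\mathcal A_i\subseteq\partial\mathcal S_i$ are undrafted, so they have resistance greater than $B$. No boundary node is a prefix of another. Lemma 1(b) gives $Bf_i\le|\overline{\mathcal A_i}|$, where
$$\overline{\mathcal A_i}\subseteq\mathcal T_{j(i)}\cap(\mathcal S_i\cup\partial\mathcal S_i).$$
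Let $i<i'$. Every node of $\overline{\mathcal A_{i'}}$ properly extends the stop of pass $i$, and that stop is not in $\mathcal S_i$. For a node of $\mathcal S_i\cup\partial\mathcal S_i$, however, all nodes strictly between it and the root of pass $i$ lie in $\mathcal S_i$. So $\overline{\mathcal A_i}$ and $\overline{\mathcal A_{i'}}$ are disjoint. It follows that
$$B\sum_if_i\le\sum_j|\mathcal T_j|=W_\pi .$$
Finally, $N=\sum_i(1-Z_i)+\sum_if_i+\sum_i(Z_i-f_i)$, which gives (3). □

**Theorem 3.** Let $\mathrm{kl}(p\|f)$ be the KL divergence between Bernoulli distributions. Data processing for the event $O_i\in\mathcal A_i$ gives $\mathrm{KL}(P_i\|Q_i)\ge\mathrm{kl}(p_i\|f_i)$. By (1) and joint convexity,
$$\Delta\ge n\,\mathrm{kl}(\bar p\,\|\,\bar f),\qquad \bar p=\frac1n\,\mathbb E\sum_ip_i,\qquad \bar f=\frac1n\,\mathbb E\sum_if_i .$$
Theorem 2 and fact 2 give $\bar p\ge1-M/n$ and $\bar f\le V/n$. On the region $p\ge f$, the function $\mathrm{kl}(p\|f)$ is nondecreasing in $p$ and nonincreasing in $f$. So for every $V'\ge V$ with $n>M+V'$,
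$$\Delta\ge n\,\mathrm{kl}\!\left(1-\frac Mn\,\Big\|\,\frac{V'}n\right).\tag{6}$$

(a) Suppose $y=n-M-V>0$, since otherwise there is nothing to prove. For $p>f$,
$$\mathrm{kl}(p\|f)=\int_f^p\frac{p-z}{z(1-z)}\,dz\ge\frac{(p-f)^2}{2p}.$$
So (6) with $V'=V$ gives $y^2\le2(y+V)\Delta$. Hence $y\le\Delta+\sqrt{\Delta^2+2V\Delta}\le2\Delta+\sqrt{2V\Delta}$.

(b) Suppose $r>2$, and take $\pi$ of budget $K$ with $M<n/2$. Then $V\le M$, and (6) with $V'=M$ reads
$$\Delta\ge(n-2M)\ln(n/M-1).$$
Letting $M\to\mathrm{OPT}_K$ proves (4).

Put $z=r-2$ and $x=\Delta/\mathrm{OPT}_K$. Since $\ln(1+z)\ge2z/(2+z)$, inequality (4) gives $2z^2\le x(2+z)$. Therefore $z\le(x+\sqrt{x^2+16x})/4\le x/2+\sqrt x$. □

**Corollary 2.** The function $c(k)/\sqrt k$ is continuous on $(0,\infty)$ and diverges at both ends, so $B$ exists. We have $c(k)\ge c(B)\sqrt{k/B}$, with equality at $k=B$. Comparing one-sided derivatives shows that $c(B)/(2B)$ is a subgradient of $c$ at $B$. By convexity,
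$$c(k)\ge\tfrac12\,c(B)\,(1+k/B)\qquad\text{for all }k\ge0 .$$
Summing over passes, any policy $\pi$ has expected time $T_\pi\ge\frac12c(B)(M+V)$.

Resistance-first with budget $\lfloor B\rfloor$ covers radius $B$ and takes expected time at most $c(B)\,n$. Multiply Theorem 3(a) by $c(B)$, use $c(B)V\le c(B)(M+V)\le2T_\pi$, and let $T_\pi\to T^\star$. □

**Corollary 3.** The mixture satisfies $Q(w)\ge\sum_cQ(c)$ over the children of $w$. So the ratios $Q(c)/Q(w)$, with $0/0=0$, form a score. Outcome probabilities are linear in $Q$, and the likelihoods telescope:
$$\prod_iQ_i(O_i)=\frac1{|\Theta|}\sum_{\theta}\prod_iQ_i^\theta(O_i).$$
Keeping only the accurate score $\theta$ gives $\Delta\le\ln|\Theta|+\mathbb E\sum_i\mathrm{KL}(P_i\|Q_i^\theta)$. By the chain rule,
$$\mathrm{KL}(P_i\|Q_i^\theta)\le\varepsilon\Big(1+\sum_{w\in\mathcal S_i}P_i(w)\Big)=\varepsilon\,\mathbb E[t_{i+1}-t_i\mid\mathcal F_{t_i}].$$
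The increments $t_{i+1}-t_i$ sum to $L$. □

**Theorem 4.** *The instance.* Let $K$ be large and $m=\lceil K^{2/3}\rceil$. The output has $K$ stages. A stage consists of a *key*, which is one token uniform on $K^2$ values, followed by a *run* $z^m$ of $m$ equal tokens with $z$ uniform on $\{1,\dots,m\}$. All choices are independent. Let $w_j$ be the prefix of $Y$ ending with key $j$, and $z_j$ the value of run $j$.

For each possible prefix $w$ ending with a key and each $z$, fix a threshold $h(w,z)\in\{1,\dots,m\}$. Besides the verified prefix, the evidence discloses keys. The first key is disclosed at the start. Key $j+1$ is disclosed once at least $h(w_j,z_j)$ tokens of run $j$ are verified. Scores are exact, so undisclosed keys and unseen run values are scored as uniform.

*The optimum.* Put $H(w)=\sum_z(h(w,z)-1)$. Suppose key $j$ is disclosed and the root lies in run $j-1$, or is empty if $j=1$. Then $w=w_j$ is known. Draft the path through $w$, which has at most $m$ nodes. Also draft $wz,\dots,wz^{h(w,z)-1}$ for the
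$$\big\lfloor m\min\{1,(K-m)/H(w)\}\big\rfloor$$
values of $z$ with the smallest thresholds. This adds at most $K-m$ nodes.

If $z_j$ is among these values, the pass stops at $wz_j^{h(w,z_j)}$ and the next key is disclosed. Otherwise one more pass reaches the end of the run. At most one further pass finishes the last stage. Thus
$$\mathrm{OPT}_K\le K+1+\sum_{j=1}^K\left(\frac1m+\frac{\mathbb E\,(H(w_j)-K+m)^+}{K-m}\right).\tag{7}$$

*The allocator.* Call the pass that emits the first token of run $j$ the *branching pass* of stage $j$. Let $l_z$ be the number of its drafted nodes among $w_jz,\dots,w_jz^m$, so that $\sum_zl_z\le K$. The numbers $l_z$ are determined by $w_j$, the allocator's coins, and the thresholds of earlier stages. They do not depend on $z_j$ or on $h(w_j,\cdot)$.

With probability at least $1-K/m^2$ we have $l_{z_j}<m$, and then the branching pass stops within run $j$. Such passes are distinct for distinct $j$.

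Say that stage $j$ *stalls* if $l_{z_j}+1<h(w_j,z_j)$. After a stall with $j<K$, the next pass starts within run $j$ and key $j+1$ is undisclosed. That pass accepts key $j+1$ with conditional probability at most $K/K^2$. If it does not, it is not a branching pass of any stage. These extra passes are also distinct for distinct $j$. Therefore
$$n\ge K\Big(1-\frac K{m^2}\Big)+\Big(1-\frac1K\Big)\sum_{j<K}\Pr[\text{stage }j\text{ stalls}].\tag{8}$$

*Deterministic allocators.* Define the thresholds stage by stage, for every possible $w$, by $h(w,z)=\min\{l_z+2,m\}$. This is legitimate because $l_z$ depends only on $w$ and earlier thresholds. A stage stalls unless $l_{z_j}\ge m-1$, which has probability at most $K/(m(m-1))$. Also $H(w)\le K+m$. By (7) and (8),
$$n\ge(2-O(K^{-1/3}))K,\qquad \mathrm{OPT}_K\le(1+O(K^{-1/3}))K .$$

*Randomized allocators.* Draw all thresholds independently and uniformly from $\{1,\dots,b\}$, where $b=\lfloor2K/m\rfloor\le m$. Averaged over thresholds, a stage fails to stall with probability at most
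$$\frac{K/m+1}{b}=\frac12+O(K^{-1/3}).$$
Each $H(w)$ has mean at most $K$ and standard deviation at most $b\sqrt m=O(K^{2/3})$. So (8) has average at least $(3/2-O(K^{-1/3}))K$, and (7) has average at most $(1+O(K^{-1/3}))K$. Some fixed choice of thresholds attains at least the quotient of these averages. □

*Remark (no side evidence).* Suppose a deterministic allocator sees a node's children only after drafting it. Let the root have $m=\lfloor\sqrt K\rfloor$ equiprobable children, each starting a deterministic chain of $K+1$ candidates. Let the first pass draft $l_z$ nodes of chain $z$. Now shorten chain $z$ to $l_z+1$ candidates, followed by a final token. The allocator's view in its first pass is unchanged, so it always needs at least two passes. All chains except a longest one hold at most $(1-1/m)(K+m)\le K$ nodes. Hence $\mathrm{OPT}_K\le1+1/m$.

**Theorem 5.** Let $k$ be the largest integer with $k\ln\lceil k\ln k\rceil\le x$, and put $m=\lceil k\ln k\rceil$. Then $k=(1+o(1))\,x/\ln x$, and $k\le K$ for large $x$. Let $\ell=\lfloor K/k\rfloor\ge K/(2k)$.

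Let $\mathcal Y$ consist of all words $z_1^\ell\cdots z_k^\ell$ with $z_i\in\{1,\dots,m\}$. Score edges by their conditional probabilities under the uniform law on $\mathcal Y$. For each $y\in\mathcal Y$, consider the instance in which $Y=y$ with certainty. Since $k\ell\le K$, it has $\mathrm{OPT}_K=1$. Every policy has $\Delta\le k\ln m\le x$.

The allocator learns about $y$ only through verified tokens, so average over a uniform $y$. Let $X_i$ be the number of first tokens of runs emitted by pass $i$, so that $\sum_iX_i=k$. A pass that emits $X_i\ge1$ such tokens accepts at least $X_i-1$ complete runs lying below its root.

Distinct complete runs occupy disjoint sets of $\ell$ nodes, so a draft tree contains at most $K/\ell\le2k$ of them. Each is accepted with conditional probability at most $1/m$. Thus
$$\mathbb E[X_i\mid\text{past}]\le1+\frac{2k}m\le1+\frac2{\ln k}.$$
Summing over passes gives $k\le(1+2/\ln k)\,\mathbb EN$ on average over $y$. Some fixed $y$ therefore has $\mathbb EN\ge k/(1+2/\ln k)=(1-o(1))\,x/\ln x$. □
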